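# Number of Thresholds in Optimal Age-Dependent Server Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many age thresholds an optimal policy needs in a discrete-time, non-preemptive, generate-at-will system that sends each update through one of $J$ servers. The objective is the long-run average of a nondecreasing penalty of the age of information (AoI) plus transmission costs. We assume that expected penalties are finite and that transmitting beats permanent silence.

One age interval per server suffices for all systems if and only if the penalty is affine or exponential from age 2 onward. For two servers, we find the worst-case number of selection thresholds for every penalty. It is the order of the minimal linear recurrence of the penalty increments if all characteristic roots are nonnegative, and is unbounded otherwise.

For the age violation probability, the worst-case number of intervals is exactly the Davenport–Schinzel number $\lambda_{s+1}(J)$ when the service time distributions cross pairwise at most $s$ times. It is $\Theta(J\alpha(J))$ for mixtures of two geometric distributions, where $\alpha$ is the inverse Ackermann function. Finally, for two phase-type servers of order two, a deterministic stationary policy with too few thresholds can lose an arbitrarily large factor in violation probability.

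## I. Introduction

The AoI at a monitor is the time elapsed since its most recent sample was generated. In a generate-at-will (GAW) system, the source decides when to sample, and deliberate waiting can lower the AoI [1], [2]. If several servers with different delays and costs are available, the source must also decide where to send each sample.

Akar, Cosandal and Ulukus [3] study multi-threshold policies for this problem. The source waits while the age is below a first threshold, and each server is then assigned one interval of ages. For discrete phase-type (DPH) service times, they derive the AoI distribution of such a policy. This lets them search for the best thresholds under any function of the AoI, with polynomial penalties and the age violation probability available in closed form.

Their policy class has the same number of thresholds for every penalty. We ask how many are actually needed, and in particular whether an optimal policy may return to a server that it abandoned at a smaller age.

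The optimality equation selects servers along the lower envelope of $J$ sequences, so counting crossings gives upper bounds. Matching lower bounds face two obstacles: the heights of these sequences depend on all future decisions, and waiting can skip parts of the envelope. We remove both obstacles by an inverse construction.

Our contributions are as follows, under the assumptions of Section IV.

- For every nondecreasing penalty, we find the exact worst-case number of thresholds for two servers. We also characterize the penalties for which one interval per server always suffices (Theorem 1).
- For the violation probability, we show that every Davenport–Schinzel sequence of order $s+1$ is the forced order of use of some servers whose distributions cross pairwise at most $s$ times. This gives an exact count for all $J$ and $s$ (Theorem 2).
- For the same penalty, the worst case over the mixed-geometric family used in [3] is superlinear, namely $\Theta(J\alpha(J))$ (Theorem 3).
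- With two periodic DPH servers, deterministic stationary policies with any prescribed number of thresholds can miss the minimum violation probability by an arbitrarily large factor (Theorem 4).

Section II discusses related work. Sections III and IV give the preliminaries and the model. Section V states the results, Section VI treats a pair of servers from [3], and Section VII concludes. Proofs are in the appendices.

## II. Related Work

For a single server, optimal waiting is characterized in [1], [2], including for nonlinear penalties. Threshold policies for a fast unreliable channel paired with a slow reliable one are obtained in [4]. For any number of servers and the average AoI, Lee and Wang [5] establish a water-filling structure, and Atasayar et al. [6] obtain threshold policies from a semi-Markov formulation.

As we recall it, a sequel [7] treats monotone penalties and proves threshold routing under an ordering condition on the expected penalties. We could not re-check its exact statement, and nothing below depends on it. These works give sufficient conditions for a simple structure. We give a necessary and sufficient condition on the penalty, together with tight counts when it fails. The affine case of Theorem 1(b) is essentially in [5], [6].

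Theorem 1 has a static precursor in utility theory. Linear and exponential utilities are those for which preferences between gambles do not depend on wealth [8], and exponential polynomials arise when the number of preference reversals is limited [9]. The link between lower envelopes and Davenport–Schinzel sequences is classical, as is the realization of every such sequence by continuous functions [10]. Here the functions must come from service time distributions and solve an average-cost control problem with waiting.

## III. Preliminaries

### A. Notation

We write $\mathbb N=\{1,2,\dots\}$ and $x_+=\max(x,0)$. For a real sequence $x$, $\mathrm{sc}(x)$ is its number of sign changes, ignoring zeros. The shift operator is $(\mathsf Zx)_n=x_{n+1}$.

### B. Discrete Phase-type Distributions

A DPH variable $S\in\mathbb N$ of order $M$ has tail $\Pr(S>t)=\boldsymbol\beta\mathbf A^t\mathbf 1$ for $t\ge0$. Here $\boldsymbol\beta$ is a probability vector and $\mathbf A$ is an $M\times M$ transient matrix. Every distribution on $\mathbb N$ with bounded support is DPH. A *mixed-geometric* (MG) distribution is the case of a diagonal $\mathbf A$ with $M=2$.

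### C. Davenport–Schinzel Sequences

A *Davenport–Schinzel (DS) sequence of order $s$* has no two equal adjacent symbols and no alternating subsequence $j,k,j,k,\dots$ of length $s+2$. Its maximum length on $J$ symbols is $\lambda_s(J)$. Clearly $\lambda_0(J)=1$, and by [11, Thm. 1.2],

$$\lambda_1(J)=J,\quad \lambda_2(J)=2J-1,\quad \lambda_3(J)=2J\alpha(J)+O(J),\quad \lambda_4(J)=\Theta(J2^{\alpha(J)}).$$

We also use the following theorem of Wiernik and Sharir [12]. There are $J$ nonvertical segments in the plane and points $x_1<\dots<x_m$, with $m=\Omega(J\alpha(J))$, such that a unique segment $j_i$ is lowest over each $x_i$, and $j_i\ne j_{i+1}$.

## IV. System Model

We use the system of [3]. Server $j\in\{1,\dots,J\}$ has cost $c_j\ge0$ per use and independent DPH service times $S_j$, with tail $T_j(t)=\Pr(S_j>t)$. At most one packet is in service, there is no preemption, and acknowledgments are immediate.

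The penalty $f:\mathbb N\to\mathbb R$ is nondecreasing and nonconstant. After subtracting a constant, $f(1)=0$. Put $f_\infty=\sup f$ and $F(n)=\sum_{i=1}^{n-1}f(i)$. We assume $\mathbb E F(a+S_j+S'_k)<\infty$ for all $a,j,k$, where $S'_k$ is an independent copy of $S_k$. This is automatic for bounded or polynomial penalties.

Let $Y_i$ be the age at the $i$th delivery, with $Y_0=1$. A policy chooses a transmission age $A_i\ge Y_i$ and a server $\sigma_i$, possibly using the whole history and randomization. The service time of that packet is $Y_{i+1}$. We require $A_i$ and $F(A_i+Y_{i+1})$ to have finite means.

The $i$th cycle lasts $A_i+Y_{i+1}-Y_i$ slots and incurs penalty $F(A_i+Y_{i+1})-F(Y_i)$. As in [1], the average cost is the limit superior of expected total cost divided by expected total duration. After telescoping, it equals

$$C=\limsup_{n\to\infty}\frac{\sum_{i<n}\mathbb E[L_{\sigma_i}(A_i)+c_{\sigma_i}]}{\sum_{i<n}\mathbb EA_i},\qquad L_j(a)=\mathbb E[F(a+S_j)-F(S_j)].\tag{1}$$

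Keeping only the first or the second term of the numerator defines the AoI cost $C_A$ or the transmission cost $C_T$. We assume $\inf C<f_\infty$, since otherwise nothing beats permanent silence. The word *system* includes all these assumptions.

A *stationary policy* is deterministic. It consists of an unbounded set $\mathcal T\subseteq\mathbb N$ and a rule $\sigma:\mathbb N\to\{1,\dots,J\}$. An idle source of age $a$ transmits on server $\sigma(a)$ if $a\in\mathcal T$, and waits otherwise.

The *regimes* of the policy are the maximal intervals on which $\sigma$ is constant, and its *word* lists their servers in order. There is one selection threshold fewer than there are regimes. A *single-interval policy* gives each server at most one regime. Since $\mathcal T$ is unrestricted, this class contains the policies of [3] for every ordering of the servers.

Optimality is always over all policies. For a given system, $N$ denotes the least number of regimes of an optimal stationary policy. We write $N_f(J)$ for the supremum of $N$ over systems with penalty $f$ and $J$ servers.

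The objective (1) is the Lagrangian form of the problem in [3], which minimizes $C_A$ subject to $C_T\le b$. Our upper bounds hold for every multiplier, although meeting a particular budget may also require mixing policies. Our lower bounds apply to the budget problem directly. Indeed, if $b$ is the transmission cost of a stationary minimizer of (1), then every solution of the budget problem also minimizes (1).

## V. Analytical Results

### A. Optimal Policies as Lower Envelopes

The definition of $L_j$ gives

$$L_j(a+1)-L_j(a)=\mathbb Ef(a+S_j),\tag{2}$$

$$L_j(a)=F(a+1)-\mathbb EF(S_j)+\sum_{t\ge1}T_j(t)f(a+t).\tag{3}$$

For $0\le g<f_\infty$ and $h\in\mathbb R^J$, consider the equations

$$V(y)=\min_{a\ge y,\;j}\{L_j(a)+h_j-ga\},\qquad h_j=c_j+\mathbb EV(S_j).\tag{4}$$

The first lemma is the usual semi-Markov optimality principle. We include a proof because $f$ and the service times may be unbounded.

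**Lemma 1.** *Every system has a solution $(g,h)$ of (4). For any solution:*

*(a) The minimum cost is $g$. It is attained by a stationary policy in which $\sigma(a)$ is the least minimizer of $L_j(a)+h_j$.*

*(b) If $y$ is in the support of every $S_j$, then after a delivery at age $y$, every optimal stationary policy chooses a pair $(a,j)$ attaining $V(y)$.*

The next lemma shows when the offsets $h_j$ can be prescribed freely.

**Lemma 2.** *Suppose that the service time distributions and an age $y_0$ satisfy*

$$\gamma:=\max_{j,k}\mathbb EL_k(S_j)<\min_j\mathbb Ef(y_0+S_j).\tag{5}$$

*For every $h\in\mathbb R^J$, some positive costs give a system with the following property. At each age $y\ge y_0$ in the common support of the servers, every optimal stationary policy transmits on a minimizer of $L_j(y)+h_j$.*

Let $W$ be the linear span of the constant sequence and the sequences $a\mapsto f(a+t)$, $t\ge1$. Every finite portion of a lower envelope in $W$ occurs as an optimal policy.

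**Lemma 3.** *Let $M\ge\max\{n:f(n)=0\}$, and let*

$$\varphi_j(a)=\kappa_j+\sum_{t=1}^{M-1}x_{j,t}f(a+t),\qquad j=1,\dots,J,$$

*have arbitrary real coefficients. For suitable $\eta,\varepsilon>0$, there is a system with supports $\{1,\dots,M\}$ and tails $T_j(t)=\eta^t+\varepsilon x_{j,t}$, $1\le t<M$, in which every optimal stationary policy transmits at each age $a\le M$ on a minimizer of $\varphi_j(a)$.*

### B. General Penalty Functions

Put $u_n=f(n+3)-f(n+2)$ for $n\ge0$. The *rank* $r$ of $f$ is the dimension of the span of $u,\mathsf Zu,\mathsf Z^2u,\dots$. If $r<\infty$, let $\chi$ be the monic polynomial of degree $r$ with $\chi(\mathsf Z)u=0$.

**Theorem 1.**

*(a) If $r<\infty$ and all roots of $\chi$ lie in $[0,\infty)$, then $N_f(2)=r+1$ and $N_f(J)\le\lambda_r(J)$. In every other case, $N_f(2)=\infty$.*

*(b) Every system with penalty $f$ has an optimal single-interval policy if and only if $u_n=u_0\rho^n$ for some $\rho\ge0$ (with $0^0=1$), that is, $f$ is affine or exponential from age 2 onward.*

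*(c) If $f$ is a polynomial of degree $d$, then $N_f(J)$ is the maximum number of pieces in the lower envelope of $J$ real polynomials of degree at most $d$. For $d=2$, this is $2J-1$.*

For example, $N_f(2)=\infty$ for $\sqrt n$ and for $\log n$. Their increments decay polynomially, whereas a linearly recurrent sequence that tends to zero does so exponentially.

### C. Age Violation Probability

Now let $f(n)=\mathbb 1\{n>D\}$ for a deadline $D\in\mathbb N$. Then

$$L_j(a)=\sum_{i=0}^{a-1}T_j(D-i)=\mathbb E\big(S_j-(D+1-a)\big)_+-\mathbb E(S_j-D-1)_+.\tag{6}$$

Here $\chi(z)=z^{D-1}$, so $N_f(2)=D$. Bounds independent of $D$ therefore require assumptions on the servers. We say that servers $j$ and $k$ *cross* $\mathrm{sc}(T_j-T_k)$ times.

**Theorem 2.** *Consider the violation penalty and servers that cross pairwise at most $s$ times.*

*(a) Some optimal stationary policy has a word that is a DS sequence of order $s+1$.*

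*(b) Let $w_1,\dots,w_D$ be any DS sequence of order $s+1$ using all $J$ symbols. There is such a system, with deadline $D$, in which every optimal stationary policy transmits on server $w_a$ at each age $a\le D$.*

*Hence the maximum of $N$ over these systems and all deadlines is exactly $\lambda_{s+1}(J)$.*

The superlinear growth is already present in a family used in [3].

**Theorem 3.** *Consider the violation penalty. If each server has DPH order at most $M$ and a transient matrix with only real nonnegative eigenvalues, then $N\le\lambda_{2M-1}(J)$. Over systems of $J$ MG servers, with arbitrary costs and deadlines, the maximum of $N$ is $\Theta(J\alpha(J))$.*

Theorems 1–3 concern exact optimality. The last theorem shows that missing thresholds can be very costly. It also shows that the eigenvalue condition in Theorem 3 cannot be dropped.

**Theorem 4.** *Let $D\ge2$ be even and $0<\eta\le1/2$. Take two servers with zero costs, initial vector $(1,0)$, and transient matrices*

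$$\mathbf A_1=\begin{pmatrix}0&\eta^{D+1}\\ \eta^{D+3}&0\end{pmatrix},\qquad \mathbf A_2=\begin{pmatrix}0&\eta^{2D+1}\\ \eta&0\end{pmatrix}.$$

*Let $\mathcal P^*$ never wait, use server 1 at odd ages below $D$, and use server 2 otherwise, so that it has $D$ regimes. For the violation penalty with deadline $D$, every stationary policy $\mathcal P$ with fewer than $D$ regimes satisfies*

$$C_A(\mathcal P)\ge\frac{C_A(\mathcal P^*)}{4(D+2)^3\eta^2}.$$

Taking $D=4$ and $\eta\to0$ shows that single-interval policies have no finite approximation ratio. The violation probabilities themselves tend to zero in this limit.

## VI. Numerical Example

We take two servers from [3]. Server $G$ is geometric with mean 30 and cost 100. Server $U$ is uniform on $\{12,\dots,18\}$ with cost 500. We use the violation penalty with $D=200$ and multiplier $1/25$, so $c_G=4$ and $c_U=20$. Put $q=29/30$.

Using only $G$ and waiting until age 115 costs less than $0.05$. Also, $L_j(a)+c_j\ge a/30$ for all $a$ and $j$. Thus $1/30\le g<0.05$.

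By (4) and the convexity of $L_j$,

$$0\le V(y+1)-V(y)\le\max_j\big(T_j(200-y)-1/30\big)_+.$$

Hence $V$ is constant up to age 100, and

$$0\le\mathbb EV(S_G)-\mathbb EV(S_U)\le83q^{200}+30q^{183}-q^{100}<0.13.$$

Let $H(t)=\mathbb E(S_G-t)_+-\mathbb E(S_U-t)_+$. By (6), $U$ is preferred at age $201-t$ exactly when $H(t)$ exceeds $h_U-h_G+30q^{201}$, which lies in $[15.90,16.04]$. The sequence $H$ is unimodal, with the following values.

| $t$ | 8 | 9 | 18 | 19 |
|---|---|---|---|---|
| $H(t)$ | 15.87 | 16.11 | 16.30 | 15.75 |

The optimal rule is therefore $G$ up to age 182, $U$ from 183 to 192, and $G$ again from 193 onward. Once a violation is unavoidable, $U$ saves only 15 slots on average, which is less than its extra price.

Waiting removes none of these regimes. From age 183 onward, both increments (2) exceed $g$. At age 150, the increment for $G$ exceeds $g$, and waiting for $U$ is worse because $L_G(150)<5.3<h_U-h_G-33g$.

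Using $U$ alone costs at least $0.1$. An optimal stationary policy thus uses $G$ with positive frequency, and the proof of Lemma 1(b) applies at every age. Hence $N=3$, and neither $[G,U]$ nor $[U,G]$ is optimal for any thresholds. This example illustrates the structure, and we do not claim that its gain is large.

## VII. Conclusions

Assigning one age interval to each server is always optimal exactly for penalties that are affine or exponential from age 2 onward. For other penalties, optimal policies may revisit servers. We determined the worst-case number of regimes for two servers under every nondecreasing penalty, and for $J$ servers with bounded crossings under the violation penalty. We have not determined whether the bound in Theorem 3 is tight for $M\ge3$, nor how much single-interval policies can lose under a fixed polynomial penalty.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Fix $\bar g<f_\infty$ and let $0\le g\le\bar g$. The increments (2) increase to $f_\infty$, so they all exceed $\bar g$ from some age $\theta$ onward. For any $h$, the minimum defining $V(y)$ is therefore attained at some $a\le\max(y,\theta)$.

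Put $(\Phi_gh)_j=c_j+\mathbb EV(S_j)$, and suppose that $\Phi_gh=h+\omega\mathbf 1$. For any policy, define

$$R_i=L_{\sigma_i}(A_i)+h_{\sigma_i}-gA_i-V(Y_i)\ge0.$$

Since $\mathbb EV(Y_n)$ is bounded, telescoping gives

$$\sum_{i<n}\mathbb E[L_{\sigma_i}(A_i)+c_{\sigma_i}-gA_i]=\sum_{i<n}\mathbb ER_i+n\omega+O(1).\tag{7}$$

Let $\psi(a)=\min_j\{L_j(a)+h_j\}-ga$ and $\mathcal T=\{a:\psi(a)=V(a)\}$. The first element of $\mathcal T$ at or after $y$ is the least minimizer of $\psi$ on $[y,\infty)$. With the rule in (a), this gives a stationary policy with all $R_i=0$. It has the required finite means because $A_i\le Y_i+\theta$. For $\omega=0$, (7) proves (a).

For (b), we have $\Pr(Y_i=y)\ge\min_j\Pr(S_j=y)>0$ for $i\ge1$. Under a stationary policy, $\mathbb E[A_i\mid\sigma_{i-1}=j]$ depends only on $j$, so $\mathbb EA_i$ is bounded. A nonminimizing choice at $y$ then forces $C>g$ by (7).

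For existence, choose $\bar g$ above the cost of some policy. The map $\Phi_g$ is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. Moreover,

$$-\bar g(y+\theta)\le V(y)-\min_kh_k\le\max_kL_k(y).$$

Together with $a\le y+\theta$, this gives a constant $K$, independent of $h$ and of $g,g'\in[0,\bar g]$, such that

$$|(\Phi_gh)_j-\min_kh_k|\le K,\qquad\|\Phi_gh-\Phi_{g'}h\|\le K|g-g'|.$$

Apply Brouwer's theorem to $h\mapsto\Phi_gh-\min_j(\Phi_gh)_j\mathbf 1$ on $[0,2K]^J$. It yields $h$ with $\Phi_gh=h+\omega(g)\mathbf 1$. Since $\omega(g)\mathbf 1=\lim_n\Phi_g^n(0)/n$, the function $\omega$ is $K$-Lipschitz.

At $g=0$, applying (7) to the policy with all $R_i=0$ gives $\omega(0)\ge0$. At $g=\bar g$, applying it to a policy of cost below $\bar g$ gives $\omega(\bar g)\le0$. Hence $\omega$ has a zero. ∎

**Proof of Lemma 2.** Choose $g$ strictly between the two sides of (5), so that $0<g<f_\infty$. Define $V$ by the first equation of (4), and set $c_j=h_j-\mathbb EV(S_j)$.

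Let $k$ minimize $h_k$. From $V(y)\le L_k(y)+h_k-gy$ we get

$$c_j\ge g\,\mathbb ES_j-\mathbb EL_k(S_j)\ge g-\gamma>0.$$

Thus $(g,h)$ solves (4) with positive costs, and the minimum cost is $g<f_\infty$. By (2), each $L_j(a)-ga$ is strictly increasing for $a\ge y_0$. Lemma 1(b) completes the proof. ∎

**Proof of Lemma 3.** Let $d=\max\{n:f(n)=0\}$, and first take $\varepsilon=0$. All servers then have the same distribution, with $0<\Pr(S=n)\le\eta^{n-1}$ for $1\le n\le M$. Since $F(n)=0$ for $n\le d+1$,

$$\gamma\le F(2M)\Pr(S+S'\ge d+2)\le F(2M)M^2\eta^d.$$

On the other hand, $\mathbb Ef(1+S)\ge f(d+1)\eta^{d-1}$. So (5) holds with $y_0=1$ for small $\eta$.

Fix such an $\eta$. For small $\varepsilon>0$, the perturbed tails still define distributions with support $\{1,\dots,M\}$, and (5) persists. By (3), we can choose $h$ so that $L_j+h_j-\varepsilon\varphi_j$ does not depend on $j$. Now apply Lemma 2. ∎

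## Appendix B: Proof of Theorem 1

We first record a discrete form of Rolle's theorem. For $x=(x_0,x_1,\dots)$ and $\rho\ge0$,

$$\mathrm{sc}(x)\le\mathrm{sc}\big((\mathsf Z-\rho)x\big)+1,\tag{8}$$

and the $+1$ can be dropped if $x_0=0$.

This is immediate for $\rho=0$. For $\rho>0$, the increments of $x_n/\rho^n$ have the signs of $(\mathsf Z-\rho)x$. Between two terms of opposite sign, some increment has the sign of the later term. The same holds between an initial zero and a nonzero term, which proves both claims.

By induction, a sequence annihilated by $m$ factors $\mathsf Z-\rho_i$ with $\rho_i\ge0$ has at most $m-1$ sign changes. If it starts at zero and $m\ge2$, it has at most $m-2$.

We also use the following observation.

**(∗)** If $\mathrm{sc}(L_j-L_k+\kappa)\le s$ for all $j,k$ and all real $\kappa$, then the word in Lemma 1(a) is a DS sequence of order $s$.

Indeed, suppose $j<k$ alternate at $s+2$ ages. At those ages, $L_j+h_j-L_k-h_k$ is alternately nonpositive and positive. Subtracting a small constant produces $s+1$ sign changes, a contradiction.

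**(a)** Suppose $r<\infty$. By (3), $(\mathsf Z-1)\chi(\mathsf Z)$ annihilates $L_j-L_k+\kappa$. If the roots of $\chi$ are nonnegative, this sequence has at most $r$ sign changes. Then (∗) gives $N_f(J)\le\lambda_r(J)$, and $\lambda_r(2)=r+1$.

For the lower bounds, $\mathsf Z-1$ maps $W$ onto the span of the shifts of $u$, and its kernel consists of the constants. So $\dim W=r+1$. For each finite $m\le r+1$, there are thus $m$ ages at which members of $W$ take arbitrary prescribed values. Choose $\varphi_1\in W$ with alternating signs at these ages, and $\varphi_2=0$. Lemma 3, with $M$ large, gives $N_f(2)\ge m$. This also settles the case $r=\infty$.

Finally, suppose $\chi$ has a root $\rho\notin[0,\infty)$. Applying the polynomial $\chi(z)/(z-\rho)$ in $\mathsf Z$ to $u$ gives a multiple of $\rho^n$, which is nonzero by minimality of $\chi$. Hence $\rho^a$ lies in the complex span of $W$, and $\mathrm{Re}\,\rho^a\in W$. This sequence changes sign infinitely often, so Lemma 3 gives $N_f(2)=\infty$.

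**(b)** Since $u\ge0$, the stated condition is equivalent to $r\le1$, and the root of $\chi$, if any, is then nonnegative. In this case (∗) gives a word with no repeated symbol. If $r\ge2$, part (a) gives a two-server system with $N\ge3$.

**(c)** Here $W$ is the space of polynomials of degree at most $d$. By (3), the rule in Lemma 1(a) samples the lower envelope of $J$ members of $W$. On any finite set of ages, its tie-breaking is reproduced by adding $j\delta$ to the $j$th polynomial, for small $\delta>0$. This proves the upper bound.

Conversely, take an envelope with the maximum number of pieces. After an affine change of variable, each piece has a positive integer in its interior, and Lemma 3 applies.

For $d=2$, the polynomials $\varphi_1=0$ and $\varphi_j(a)=(a-2j+2)^2-\tfrac12$, $j\ge2$, give the word $1,2,1,3,\dots,1,J,1$. Its length is $2J-1=\lambda_2(J)$. ∎

## Appendix C: Proof of Theorem 2

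**(a)** The increment of $L_j-L_k+\kappa$ at age $a$ is $(T_j-T_k)(D-a)$. These increments have at most $s$ sign changes. Apply (8) with $\rho=1$, and then (∗).

**(b)** Let $e_j$ be the first position of $j$ in $w$. For $i<e_j$, put $\pi_i(j)=e_j$. For $i\ge e_j$, let $\pi_i(j)$ be the last position of $j$ that is at most $i$. For large $B$, define

$$\varphi_j(a)=B^{2e_j-1}-\sum_{i=2}^{D}B^{2i}\pi_i(j)\,\mathbb 1\{a\ge i\}.$$

At $a=1$, the unique minimizer is $w_1$. Let $2\le a\le D$. If $e_j>a$, then $\varphi_j(a)>0$. If $e_j\le a$, then

$$\varphi_j(a)=-B^{2a}\pi_a(j)+O(B^{2a-1}),$$

and $\pi_a(j)\le a$ with equality only for $j=w_a$. So $w_a$ is the unique minimizer at every $a\le D$.

Since $\mathbb 1\{a\ge i\}=f(a+D+1-i)$, Lemma 3 applies with $M=D$. It gives the required policy, with

$$(T_j-T_k)(D+1-i)=\varepsilon B^{2i}\big(\pi_i(k)-\pi_i(j)\big),\qquad 2\le i\le D,$$

and $T_j=T_k$ elsewhere.

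It remains to count crossings. Suppose $e_j<e_k$. For $i<e_k$, we have $\pi_i(k)>\pi_i(j)$. For $i\ge e_k$, this inequality holds exactly when $k$ has occurred more recently than $j$. The sign therefore changes only at the start of the third and later runs of $w$ restricted to $\{j,k\}$. There are at most $s+2$ runs, so the two servers cross at most $s$ times. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** By the Cayley–Hamilton theorem, $(T_j(t)-T_k(t))_{t\ge0}$ is annihilated by $2M$ factors $\mathsf Z-\rho$ with $\rho\ge0$. It vanishes at $t=0$, so it has at most $2M-2$ sign changes. Theorem 2(a) gives $N\le\lambda_{2M-1}(J)$. For MG servers, this is $\lambda_3(J)=O(J\alpha(J))$.

**Lower bound.** Take the segments and points of Section III-C, rescaled horizontally into $[1,2]$. Segment $j$ is the graph of an affine function $v_j$ over $[l_j,r_j]$. For small $\varepsilon>0$, write

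$$\ell_j(x)=-1-x+\varepsilon v_j(x)=-b_j-\mu_jx,\qquad\nu_j=\mu_j+b_j/l_j.$$

As $\varepsilon\to0$, both $b_j$ and $\mu_j$ tend to 1. Define

$$\begin{aligned}\Gamma_j(x)&=\max\{-\nu_jx,\ \ell_j(x),\ \ell_j(r_j)\}\\&=\ell_j(x)+\max\{b_j(1-x/l_j),\ 0,\ \mu_j(x-r_j)\}.\end{aligned}$$

The last maximum is zero on $[l_j,r_j]$. At each $x_i$ outside this interval, it stays bounded away from zero as $\varepsilon\to0$, while the values $\ell_j(x_i)$ differ by $O(\varepsilon)$. We can therefore fix $\varepsilon$ so that $b_j,\mu_j>0$ and $j_i$ uniquely minimizes $\Gamma_j(x_i)$ for every $i$.

For a large integer $n$, take the MG servers

$$T_j(t)=e^{-nb_j}e^{-\mu_jt}+(1-e^{-nb_j})e^{-\nu_jt},\qquad t\ge0.$$

Put $\kappa_j=e^{n\ell_j(r_j)}$ and $t_i=\lfloor nx_i\rfloor$. Summing the geometric series in $\mathbb E(S_j-t)_+=\sum_{t'\ge t}T_j(t')$ gives

$$\lim_{n\to\infty}\frac1n\log\big(\kappa_j+\mathbb E(S_j-t_i)_+\big)=\Gamma_j(x_i).$$

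Fix $n$ so large that the $t_i$ are distinct and $j_i$ uniquely minimizes $\kappa_j+\mathbb E(S_j-t_i)_+$ for every $i$.

Now let $D$ grow, and put $y_0=D+1-t_m$. The right side of (5) is $\min_jT_j(t_m-1)$, which is positive and independent of $D$. The left side is at most $\max_{j,k}\mathbb E(S_j+S_k'-D-1)_+$, which tends to zero. So (5) holds for large $D$.

Apply Lemma 2 with $h_j=\kappa_j+\mathbb E(S_j-D-1)_+$. All servers have support $\mathbb N$. By (6), every optimal stationary policy uses server $j_i$ at age $D+1-t_i$. Hence $N\ge m=\Omega(J\alpha(J))$. ∎

## Appendix E: Proof of Theorem 4

Put $K=D+2$ and $\zeta=\eta^{KD}$, and let $[t]\in\{0,1\}$ be the parity of $t$. For $t\ge0$,

$$T_1(t)=\eta^{Kt-[t]},\qquad T_2(t)=\eta^{(K-1)t+D[t]}.$$

By (6),

$$T_j(D+1-a)\le L_j(a)\le a\,T_j(D+1-a),\qquad L_j(a)\ge a-D.\tag{9}$$

For $1\le y\le D$, put $t=D+1-y$. The products $T_1(y-1)T_j(t)$ are as follows.

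| | $j=1$ | $j=2$ |
|---|---|---|
| $y$ odd (so $t\ge2$) | $\zeta$ | $\zeta\eta^{-t}$ |
| $y$ even (so $t\le D-1$) | $\zeta\eta^{-2}$ | $\zeta\eta^{D-1-t}$ |

The product is at most $\zeta$ for the server chosen by $\mathcal P^*$, and at least $\zeta\eta^{-2}$ for the other server. To cover waiting, note that for either server and any $a>y$,

$$T_1(y-1)L_j(a)\ge T_1(y-1)T_j(D-y)\ge\eta^{K(y-1)+K(D-y)+D}=\zeta\eta^{-2}.\tag{10}$$

**Cost of $\mathcal P^*$.** Under this policy, $\Pr(\sigma_i=2)\le\Pr(Y_i>1)\le\eta^{D+1}$. For $0\le x\le D$, we have $T_2(x)\le\eta^{-D}T_1(x)$, and hence $\Pr(Y_i>x)\le2T_1(x)$.

In every slot, service continues with probability at most $1/2$, so $\mathbb E[Y_i\mid Y_i>D]\le D+2$ for $i\ge1$. Using (9) and the table,

$$\mathbb EL_{\sigma_i}(Y_i)\le\sum_{y=1}^D2y\zeta+2(D+2)\zeta\le(D+2)^2\zeta.$$

Since $A_i\ge1$, it follows that $C_A(\mathcal P^*)\le(D+2)^2\zeta$.

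**Cost of $\mathcal P$.** This policy has fewer than $D$ regimes. At some age $y\le D$, it must therefore wait or use a different server from $\mathcal P^*$. Take the least such $y$.

Under any policy, $\Pr(Y_i=1)\ge1/2$. If $y>1$, then $\mathcal P$ transmits on server 1 at age 1, and $\Pr(S_1=y)\ge T_1(y-1)/2$. Whether $y=1$ or $y>1$, we obtain

$$\Pr(Y_i=y)\ge T_1(y-1)/4,\qquad i\ge1.$$

By (9), the table and (10), $\mathbb EL_{\sigma_i}(A_i)\ge\delta:=\zeta/(4\eta^2)$ for $i\ge1$. Since $\delta\le1$, (9) also gives

$$\mathbb EA_i\le D+\mathbb EL_{\sigma_i}(A_i)\le\frac{D+1}{\delta}\,\mathbb EL_{\sigma_i}(A_i).$$

Thus $C_A(\mathcal P)\ge\zeta/\big(4(D+1)\eta^2\big)$. Comparing the two bounds proves the theorem. ∎
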